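# Necessary and sufficient conditions for tail equivalence of cumulative processes under dependent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a nondecreasing cumulative process with rate $b\in(0,\infty)$, sampled at a heavy-tailed time $T$ that may depend on it. We determine when $\mathsf P(B(T)>bx)\sim\mathsf P(T>x)$ for every $T$ with a given law $G$, and when this holds for every such $T$ that does not anticipate later regeneration cycles. In each case the answer is a pair of conditions on the delay and on one cycle. They are necessary and sufficient under a regularity assumption on $G$ that covers regularly varying tails of negative index, lognormal tails and heavy Weibull tails. No moment beyond the first is presupposed. As consequences, we lower the moment exponent in one theorem of Masuyama to its optimal value and correct a second theorem. For $\mathsf P(T>x)=e^{-x^\beta}$, $0<\beta<1$, and nondegenerate cycles with suitable stretched-exponential moments, we also find the exact worst-case size of the logarithm of the ratio of the two tails. Non-anticipation reduces it by the factor $2\sqrt\beta/(1+\beta)$.

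**Keywords:** cumulative process; dependent sampling; stopping time; heavy tails; queue

**Mathematics Subject Classification:** 60G50 · 60F10 · 60G40 · 60K25

## 1 Introduction

The input to a queue during a random period is often a cumulative process evaluated at a time that depends on the input itself. We ask exactly when the tail of this quantity is governed by the length of the period alone.

Let $\{B(t);t\ge0\}$ be a real-valued cumulative process with regeneration epochs $0\le\tau_0<\tau_1<\cdots$. Cycle $0$ is the delay, that is, $\tau_0$ together with the path on $[0,\tau_0]$. Cycle $n\ge1$ consists of $\ell_n=\tau_n-\tau_{n-1}$ and the increments of $B$ on $[\tau_{n-1},\tau_n]$. The cycles are independent, and those with $n\ge1$ are identically distributed. Write $\Delta B_1=B(\tau_1)-B(\tau_0)$. We assume that $\mu=\mathsf E\ell_1$ and $b=\mathsf E[\Delta B_1]/\mu$ lie in $(0,\infty)$. Except in Proposition 3.1, $B$ is nondecreasing. The relation under study is

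$$\mathsf P(B(T)>bx)\sim\mathsf P(T>x),\qquad x\to\infty. \tag{1.1}$$

Earlier results use two classes of laws. We write $T\in\mathcal L^{1/\theta}$ if $T^\theta$ is long-tailed, and $T\in\mathcal C$ if $\lim_{v\downarrow1}\liminf_x\mathsf P(T>vx)/\mathsf P(T>x)=1$.

Independent sampling is treated in [1, 6, 11, 12], and the critical Weibull shape there is $1/2$. Tails of sums stopped at a stopping time are studied in [4, 8], in the regime where the summands dominate. For sums and arbitrarily dependent $T$, Robert and Segers [13] proved (1.1) for $T\in\mathcal C$ and for Weibull shapes below $1/3$, under conditions on the summands. Their Lemma 5.2 shows that the underlying large deviation condition cannot go beyond that shape. The closest work is that of Masuyama [12], who passed from sums to cumulative processes.

**Proposition 1.1** ([12, Theorem 3.1]). *Let $b=1$ and $T\in\mathcal L^{1/\theta}$ with $0<\theta\le1/3$. Suppose that $\mathsf Ee^{q(Y)}<\infty$ for each of $Y=(-B(0))^++\tau_0$, $B(\tau_0)^+$, $\ell_1$ and $\Delta B_1$. Here $q$ is a hazard function in the subexponential concave class with $x^{3\theta/2}=O(q(x))$. Then (1.1) holds.*

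Theorem 3.2 of [12] asserts (1.1) for $b=1$ and $T\in\mathcal C$ under the following hypotheses:

- $\mathsf E\ell_1^2<\infty$;
- the tails of $-B(0)$, $\tau_0$, $B(\tau_0)$, $\ell_1$ and $\Delta B_1$ are $o(\mathsf P(T>x))$;
- $x\mathsf P(|\Delta B_1-\ell_1|>x)=o(\mathsf P(T>x))$;
- one of two integrability conditions holds, for instance $\mathsf E|\Delta B_1-\ell_1|^r<\infty$ for some $r>1$.

These results give sufficient conditions only, and they do not distinguish stopping times from arbitrary times. The case where (1.1) fails is left open in [12]. Our contributions are as follows.

1. Theorem 3.1 gives two criteria for (1.1), one for arbitrary $T$ and one for non-anticipating $T$. They are necessary and sufficient when the law of $T$ is regular in the sense of Definition 2.2, and sufficient under a weaker assumption.
2. Corollary 3.2 replaces the exponent $3\theta/2$ in Proposition 1.1 by $\theta/(1-\theta)$, which is optimal. It needs only a finite mean of the cycle length.
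3. Corollary 3.1 gives a condition for $T\in\mathcal C$ that is also necessary for regularly varying tails of negative index. Example 3.1 shows that Theorem 3.2 of [12] is false as stated.
4. For Weibull times of any shape in $(0,1)$, and under a moment condition, Theorem 3.2 gives the worst-case error in (1.1) with its exact constant.

Several tools are borrowed. The splitting (C.1) is that of [12, 13]. The recursion (C.3) is a good-$\lambda$ argument in the style of Burkholder and Gundy [3]. The iteration in Step 3 of Appendix C.2 follows Hoffmann-Jørgensen [9]. Our notion of non-anticipation is a variant of one in [7]. Optimization over stopping times with a prescribed law is studied for Brownian motion in [2].

Section 2 fixes the notation, Section 3 states the results, and Section 4 applies them to a queue. Appendix A collects lemmas, which are proved in Appendix B. The main proofs are in Appendix C.

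## 2 Basic Definitions

Dividing $B$ by $b$, we assume $b=1$ outside Section 4. The positive constants $C$ and $c$ may change from line to line.

### 2.1 Deviations within cycles

Put $Z(t)=B(t)-t$ and $Z_0(s)=Z(s\wedge\tau_0)$. For $n\ge1$ and $s\in\mathbb R$, put

$$Z_n(s)=Z(\tau_{n-1}+s^+\wedge\ell_n)-Z(\tau_{n-1}).$$

For $n\ge0$ let $\xi_n=Z_n(\infty)$ and $\zeta_n=\sup_s|Z_n(s)|<\infty$. Thus $\mathsf E\xi_1=0$. We also write

$$S_n=\xi_1+\dots+\xi_n,\qquad \sigma_n=\tau_n-\tau_0,\qquad \tilde Z(t)=Z(\tau_0+t)-Z(\tau_0).$$

For $0\le m\le\infty$,

$$Z(x\wedge\tau_m)=Z_0(x)+\sum_{n=1}^mZ_n(x-\tau_{n-1}). \tag{2.1}$$

Monotonicity of $B$ gives

$$Z_n(s')\ge Z_n(s)-(s'-s),\qquad s'\ge s, \tag{2.2}$$

and the same inequality holds for $\tilde Z$.

### 2.2 Sampling times

Let $G$ be a law on $[0,\infty)$ with unbounded support, tail $\overline G$ and cumulative hazard function $Q=-\log\overline G$.

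**Definition 2.1.** The class $\mathcal A(G)$ consists of all random times with law $G$, defined on any extension of the probability space. Such a time is *non-anticipating*, written $T\in\mathcal N(G)$, if there is a filtration $(\mathcal F_n)_{n\ge0}$ such that, for every $n$:

- cycles $0,\dots,n$ are $\mathcal F_n$-measurable;
- the later cycles are independent of $\mathcal F_n$;
- $\{T\le\tau_n\}\in\mathcal F_n$.

A non-anticipating time may look at the whole cycle in progress, but no further. Independent times qualify. So do stopping times of any filtration with respect to which the process regenerates at the $\tau_n$. For $B(t)=X_1+\dots+X_{\lceil t\rceil}$ with i.i.d. summands, the definition says that $\lceil T\rceil$ is a possibly randomized stopping time.

### 2.3 Scales

**Definition 2.2.** A *scale* is a function $a:(0,\infty)\to(0,\infty)$ such that $a(x)/x$ is nonincreasing and $a(x)/x^p$ is nondecreasing for some $p>0$. The law $G$ is *$a$-flat* if

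$$\lim_{\varepsilon\downarrow0}\limsup_{x\to\infty}\,[Q(x+\varepsilon a(x))-Q(x)]=0 .$$

It is *$a$-regular* if, in addition, $\liminf_x[Q(x+\varepsilon a(x))-Q(x)]>0$ for every $\varepsilon>0$.

**Remark 2.1.** A scale is continuous, increases to infinity, and satisfies $a(Kx)\le Ka(x)$ for $K\ge1$. An $a$-flat law is long-tailed, and flatness for $a(x)=x$ means $G\in\mathcal C$.

Any law whose hazard rate eventually lies between two constant multiples of $1/a$ is $a$-regular. This covers the Weibull tail $e^{-x^\beta}$, $0<\beta<1$, with $a(x)=x^{1-\beta}$, and lognormal laws with $a(x)=x/\log(e^2+x)$. Regularly varying tails of negative index are $a$-regular with $a(x)=x$.

## 3 Main Results

### 3.1 General case

Let $\mathcal T$ be one of the two classes, and define a weight $w$ and a level $\Lambda$ as follows.

| $\mathcal T$ | $w(t)$ | $\Lambda(x)$ |
|---|---|---|
| $\mathcal A(G)$ | $1$ | $Q(x)$ |
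| $\mathcal N(G)$ | $\overline G(t)$ | $x/a(x)$ |

In both cases $\liminf_x\Lambda(x)>0$. Consider the following two conditions.

**(C1)** For every $\varepsilon>0$,

$$\mathsf P(|Z_0(x)|>\varepsilon a(x))+\int_0^xw(x-s)\,\mathsf P(|Z_1(s)|>\varepsilon a(x))\,ds=o(\overline G(x)).$$

**(C2)** For every $\varepsilon>0$ there is $\eta>0$ such that, for both signs and all large $x$,

$$\mathsf E\left[\exp\left\{\Lambda(x)\left(\pm\frac{\xi_1}{\varepsilon a(x)}-\frac{\ell_1}{x}\right)\right\};\ \ell_1\le x,\ |\xi_1|\le\eta a(x)\right]\le1 .$$

**Theorem 3.1.** *Let $B$ be nondecreasing, let $a$ be a scale, and let $\mathcal T$ be $\mathcal A(G)$ or $\mathcal N(G)$.*

*(i) If $G$ is $a$-flat and (C1) and (C2) hold, then (1.1) holds for every $T\in\mathcal T$.*

*(ii) If $G$ is $a$-regular, then (1.1) holds for every $T\in\mathcal T$ if and only if (C1) and (C2) hold.*

The proof occupies Appendices C.1 and C.2.

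**Remark 3.1.** Condition (C1) excludes a deviation caused by one cycle, and (C2) excludes one accumulated over many cycles. Necessity refers to the class $\mathcal T$. A particular $T$ may satisfy (1.1) although the conditions fail.

Without monotonicity we obtain a sufficient condition, which also covers $M(t)=\sup_{u\le t}B(u)$.

**Proposition 3.1.** *Let $B$ be not necessarily monotone, with $\zeta_0,\zeta_1<\infty$ a.s., and let $G$ be $a$-regular. Assume (C2), and assume (C1) with each $|Z_n(s)|$ replaced by $\sup_{u\le s}|Z_n(u)|$. Then $\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)\sim\overline G(x)$ for every $T\in\mathcal T$.*

This is proved at the end of Appendix C.1.

### 3.2 Special cases

The three corollaries below are proved in Appendix C.3.

**Corollary 3.1.** *Let $G\in\mathcal C$ and $a(x)=x$. Then (C1) alone implies (1.1) for every $T\in\mathcal T$. It is also necessary if $\overline G$ is regularly varying of negative index. A sufficient condition for (C1) is*

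$$\mathsf P(\zeta_0>x)+\mathsf P(\zeta_1>x)\int_0^xw(t)\,dt=o(\overline G(x)).$$

For sums of i.i.d. copies of $X\ge0$ and a regularly varying $\overline G$ of negative index, the exact conditions are therefore

$$x\,\mathsf P(X>x)=o(\overline G(x))\ \text{ for }\mathcal A(G),\qquad \mathsf E[T\wedge x]\,\mathsf P(X>x)=o(\overline G(x))\ \text{ for }\mathcal N(G).$$

**Example 3.1.** Let $\tau_0=0$ and $B(t)=\max\{\tau_n:\tau_n\le t\}$. For $x\ge1$, let $\mathsf P(\ell_1>x)=x^{-3}$ and $\overline G(x)=x^{-5/2}$. Since $\Delta B_1=\ell_1$, all hypotheses of [12, Theorem 3.2] hold.

However, $|Z_1(s)|=s\mathbf 1(s<\ell_1)$ for $s\ge0$. For $w=1$ and $\varepsilon=1/2$, the integral in (C1) is $\int_{x/2}^xs^{-3}ds=\frac32x^{-2}$. Hence (1.1) fails for some $T\in\mathcal A(G)$, although Corollary 3.1 gives it for every $T\in\mathcal N(G)$. The argument in [12] estimates the cycle in progress as if it were a typical cycle, which overlooks length bias.

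**Corollary 3.2.** *Let $0<\theta\le1/3$. Suppose that, for $n=0,1$ and some constants $K\ge0$ and $\lambda>0$, there are random variables $\chi_n\ge0$ with*

$$|Z_n(s)|\le\chi_n+K\sqrt s\quad(s\ge0),\qquad \mathsf E\exp\{\lambda\chi_n^{\theta/(1-\theta)}\}<\infty .$$

*Then (1.1) holds for every $T\in\mathcal L^{1/\theta}$, whatever its dependence on $B$.*

This contains Proposition 1.1. Indeed, take $K=0$ and $\chi_n=\zeta_n$, and note that $\theta/(1-\theta)\le3\theta/2$, with strict inequality for $\theta<1/3$.

The square-root term admits heavy-tailed cycles. For example, let $\tau_0=B(0)=0$ and $Z_1(s)=\pm(\sqrt{1+s\wedge\ell_1}-1)$ with an independent fair sign. Then (1.1) holds for all $T\in\mathcal L^3$, for any $\ell_1$ with finite mean.

**Corollary 3.3.** *Let $B(t)$ be the sum of the first $\lfloor t\rfloor$, or the first $\lceil t\rceil$, of a sequence of i.i.d. copies of a nonconstant $X\ge0$ with mean $1$. Let $\overline G(x)=e^{-x^\beta}$ with $0<\beta<1$. For either class $\mathcal T$, (1.1) holds for all $T\in\mathcal T$ if and only if*

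$$\beta<1/3\quad\text{and}\quad\mathsf E\exp\{\lambda X^{\beta/(1-\beta)}\}<\infty\ \text{ for all }\lambda>0 .$$

This $G$ belongs to $\mathcal L^{1/\theta}$ whenever $\beta<\theta$. Hence neither the range $\theta\le1/3$ nor the exponent $\theta/(1-\theta)$ in Corollary 3.2 can be improved, even for stopping times.

### 3.3 The size of the error

**Theorem 3.2.** *Let $B$ be nondecreasing and let $\overline G(x)=e^{-x^\beta}$ with $0<\beta<1$. Suppose that $v^2:=\mathsf E[\xi_1^2]/\mu>0$ and that $\mathsf E\exp\{\lambda\zeta_n^{2\beta/(1+\beta)}\}<\infty$ for all $\lambda>0$ and $n=0,1$. Put*

$$R_T(x)=x^{(1-3\beta)/2}\log\frac{\mathsf P(B(T)>x)}{\mathsf P(T>x)} .$$

*Then*

$$\sup_{T\in\mathcal T}\limsup_{x\to\infty}|R_T(x)|=\sup_{T\in\mathcal T}\liminf_{x\to\infty}R_T(x)=\sup_{T\in\mathcal T}\liminf_{x\to\infty}(-R_T(x))=\sqrt2\,\beta v\,c_{\mathcal T},$$

*where $c_{\mathcal A(G)}=1$ and $c_{\mathcal N(G)}=2\sqrt\beta/(1+\beta)$.*

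The proof is in Appendix C.4.

**Remark 3.2.** For $\beta<1/3$ the theorem gives the optimal rate $x^{-(1-3\beta)/2}$ of convergence in (1.1). At $\beta=1/3$, the limit points of the ratio of the two tails lie between $e^{-\sqrt2v/3}$ and $e^{\sqrt2v/3}$. For non-anticipating times they lie between $e^{-v/\sqrt6}$ and $e^{v/\sqrt6}$. All four bounds are sharp. For $\beta>1/3$ the ratio can tend to zero or to infinity.

## 4 Application

Consider the (ON/OFF-BMAP)/D/1/$K$ queue of [12, Section 4]. It has capacity $K$ and serves one customer per slot. During an on-period of length $I$, a nonempty batch arrives in each slot according to an irreducible finite-state batch Markovian arrival process (BMAP) with rate $1+b>1$. The net input during the on-period is $A=B(I-1)$, where $B(t)$ sums the batch sizes, each reduced by one, over slots $0,\dots,\lfloor t\rfloor$.

As in [12], assume that all batch-size tails are $O(\mathsf P(Y>x))$ for some subexponential $Y$, and that $\mathsf EA$ is smaller than the mean off-period. Assume also that $\mathsf EI<\infty$ and that the equilibrium variable $I_{\rm e}$ of $I$ is subexponential.

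**Theorem 4.1.** *Suppose in addition that one of the following holds.*

*(a) $I\in\mathcal L^{1/\theta}$ with $0<\theta\le1/3$, and $\mathsf E\exp\{\lambda Y^{\theta/(1-\theta)}\}<\infty$ for some $\lambda>0$.*

*(b) $I\in\mathcal C$, $\mathsf P(Y>x)=o(\mathsf P(I>x))$, and $I-1$ is a possibly randomized stopping time of the BMAP.*

*Then the loss probability satisfies*

$$P^{(K)}_{\rm loss}\sim\frac{b\,\mathsf EI}{\mathsf EA+\mathsf EI}\,\mathsf P(I_{\rm e}>K/b),\qquad K\to\infty .$$

*Proof.* Regenerate at the visits to a fixed background state. The delay and the cycle lengths have geometrically bounded tails. By [12, Lemma 3.1], the increments of $B$ over the delay and over a cycle have tails $O(\mathsf P(Y>x))$. So for the process $B/b$ we have $\mathsf P(\zeta_n>x)\le C\mathsf P(Y>bx)+Ce^{-cx}$.

Corollary 3.2 in case (a), or Corollary 3.1 in case (b), gives $\mathsf P(A>bx)\sim\mathsf P(I>x)$. The equilibrium law of $A$ is therefore subexponential. By [10, Theorem 5], in the form of [12, Proposition 4.1], this property and $0<\mathsf EA<$ (mean off-period) imply $P^{(K)}_{\rm loss}\sim\mathsf E(A-K)^+/(\mathsf EA+\mathsf EI)$. Integrating the tail of $A$ gives the formula. ∎

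Case (a) weakens the moment assumption of [12, Theorem 4.1]. Case (b) extends [12, Theorem 4.4] from independent on-periods to stopping times.

## A Technical Lemmas

### A.1 Basic estimates

**Lemma A.1.** *Let $1\le x\le y$ and $J=\int_x^ydt/a(t)$. If $G$ is $a$-flat, then $Q(y)-Q(x)\le C(1+J)$. If $G$ is $a$-regular, then also $Q(y)-Q(x)\ge cJ-C$. Moreover,*

$$\frac{x}{a(x)}\log\frac yx\le J\le\min\left\{\frac{y}{a(y)}\log\frac yx,\ \frac{y-x}{a(x)}\right\}.$$

**Lemma A.2.** *The expected number of epochs $\tau_n$ in an interval of unit length is at most $C$. The value of $\ell_n+\zeta_n$ for the cycle $n\ge1$ in progress at time $t$, if there is one, is tight uniformly in $t$. In particular, for some $L$, every interval $[t,t+L]$ with $t\ge0$ contains an epoch with probability at least $1/2$.*

**Lemma A.3.** *Let $0<\alpha<1$, $Q(x)=O(a(x)^\alpha)$ and $xQ(x)=o(a(x)^2)$. Suppose that $|\xi_1|\le\chi+K\sqrt{\ell_1}$, where $\chi\ge0$ and $\mathsf Ee^{\lambda\chi^\alpha}<\infty$ for some $\lambda>0$. Then (C2) holds with $\Lambda=Q$.*

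### A.2 Selection of unfavourable paths

Fix $\gamma\in(0,1)$. Let $T^\circ\ge0$ be independent of the cycles, with $\mathsf P(T^\circ>t)=\gamma\overline G(t)$ for $t\ge0$. Let $\mathcal F_n$ be generated by cycles $0,\dots,n$, by $T^\circ$, and by a countable supply of independent uniform variables. Put $\nu^\circ=\min\{n:\tau_n\ge T^\circ\}$.

When $\mathcal T=\mathcal N(G)$, *observable* means $\mathcal F_{\nu^\circ}$-measurable. When $\mathcal T=\mathcal A(G)$, everything is observable. In either case, an observable $T\ge T^\circ$ with law $G$ belongs to $\mathcal T$. Indeed, $\{T\le\tau_n\}=\bigcup_{m\le n}\{\nu^\circ=m,\,T\le\tau_n\}$.

To *thin* an event is to intersect it with $\{U\le u\}$ for an unused uniform variable $U$.

In the next two lemmas, $G$ is $a$-regular and (1.1) holds for all $T\in\mathcal T$. We take $\varepsilon>0$ so small that $\varepsilon a(x)\le x/2$ for large $x$.

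**Lemma A.4.** *Let $x_k\to\infty$ and $a_k=a(x_k)$. Let $E_k$ be observable events such that $\mathsf P(\pm Z(x_k)>\varepsilon a_k\mid E_k)\to1$ for one fixed sign.*

*(i) Suppose that the sign is $+$, that $E_k\subset\{T^\circ\le x_k\}$, and that $\gamma$ is below a positive constant depending only on $\varepsilon$, $a$ and $G$. Then $\mathsf P(E_k)<\overline G(x_k)$ for large $k$.*

*(ii) Suppose that $Z(x)/a(x)\to0$ in probability and $E_k\subset\{T^\circ\le x_k-\varepsilon a_k\}$. Then $\mathsf P(E_k)=o(\overline G(x_k))$.*

**Lemma A.5.** *As $x\to\infty$,*

$$\sup_{t\le x}\mathsf P\Big(\sup_n|\tilde Z(t\wedge\sigma_n)|>\varepsilon a(x)\Big)\to0,\qquad \mathsf P\Big(\sup_n|Z(x\wedge\tau_n)|>\varepsilon a(x)\Big)\to0 .$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Fix a small $\varepsilon$ and iterate the map $t\mapsto t+\varepsilon a(t)$. For large $t$, one step increases $\int dt/a(t)$ by an amount in $[\varepsilon/2,\varepsilon]$. It increases $Q$ by at most $1$ under flatness, and by at least $c$ under regularity. Summing over the steps gives the first two claims. The bounds on $J$ follow because $a(t)$ and $t/a(t)$ are nondecreasing. ∎

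### B.2 Proof of Lemma A.2

For the first claim, restart the process at the first epoch in the interval. The probability that the cycle in progress at time $t$ has $\ell_n+\zeta_n>y$ is then at most

$$C\sum_{j\ge0}\mathsf P(\ell_1>j,\ \ell_1+\zeta_1>y)\le C\,\mathsf E[1+\ell_1;\ \ell_1+\zeta_1>y].$$

This tends to zero as $y\to\infty$. The last claim follows since $\tau_0<\infty$. ∎

### B.3 Proof of Lemma A.3

Put $s=Q(x)/(\varepsilon a(x))$, $h=Q(x)/x$ and $V=\pm s\xi_1-h\ell_1$. Then $h\to0$, $s^2=o(h)$ and $\mathsf E\xi_1^2<\infty$. For large $x$,

$$V\le s\chi+K^2s^2/(4h)\le s\chi+1 .$$

If $\eta$ is small, then on $\{|\xi_1|\le\eta a(x)\}$ we have

$$V\le1+s\min(\chi,\eta a(x))\le1+s(\eta a(x))^{1-\alpha}\chi^\alpha\le1+\lambda\chi^\alpha/2 .$$

For $V\le2$ we use $e^V\le1+V+C\min(V^2,|V|)$, while $V>2$ forces $\chi>1/s$. So the expectation in (C2) is at most

$$1-h\mu+C\,\mathsf E\min(V^2,|V|)+e\,\mathsf E[e^{\lambda\chi^\alpha/2};\chi>1/s].$$

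The last term is $O(s^2)$. The preceding one is at most $Cs^2+C\,\mathsf E\min(h^2\ell_1^2,h\ell_1)=o(h)$. Hence the total is below $1$ for large $x$. ∎

### B.4 Proof of Lemma A.4

*Placement.* Let $A_k$ be disjoint observable events and $I_k$ disjoint intervals, with $T^\circ\le\inf I_k$ on $A_k$ and $\mathsf P(A_k)\le(1-\gamma)G(I_k)$. On $A_k$, let $T$ be a new independent variable with law $G(\cdot\mid I_k)$.

The remaining measure $G-\sum_k\mathsf P(A_k)G(\cdot\mid I_k)$ is at least $\gamma G$. Its tail therefore dominates $\mathsf P(T^\circ>t,\ (\bigcup_kA_k)^c)$, and the total masses agree. A randomized quantile transform of $T^\circ$ defines $T\ge T^\circ$ on $(\bigcup_kA_k)^c$ so that $T$ has law $G$. Thus $T\in\mathcal T$.

In both parts we argue by contradiction. We pass to a subsequence with $x_{k+1}\ge4x_k$ and $\overline G(x_{k+1})\le2^{-k}\overline G(x_k)$.

(i) Suppose that $\mathsf P(E_k)\ge\overline G(x_k)$, and let $I_k=(x_k,x_{k+1}]$. Thin $E_k$ to probability $(1-\gamma)G(I_k)$, and remove from it all later thinned events. The resulting events $A_k$ are disjoint, and $\mathsf P(A_k)\sim(1-\gamma)\overline G(x_k)$. Placement and monotonicity give

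$$\mathsf P(B(T)>x_k+\varepsilon a_k)\ge(1-\gamma-o(1))\overline G(x_k).$$

This contradicts (1.1) when $1-\gamma>\limsup_x\overline G(x+\varepsilon a(x))/\overline G(x)$. By regularity, this upper limit is less than $1$.

(ii) Suppose that $\mathsf P(E_k)\ge\delta\overline G(x_k)$ for some $\delta>0$. With the sign of the hypothesis, put $y_k=x_k\pm\varepsilon a_k/2$ and

$$I_k=(y_k-\varepsilon a_k/2,\ y_k-\varepsilon a_k/4],\qquad I_k'=(y_k+\varepsilon a_k/4,\ y_k+\varepsilon a_k/2].$$

By regularity and Lemma A.1, $G(I_k)$, $G(I_k')$ and $\overline G(y_k)$ are all of exact order $\overline G(x_k)$.

Let $p_k=c\overline G(x_k)$ with $c$ small. Thin both $E_k$ and $\{T^\circ=0\}$ to probability $p_k$. The two thinned events intersect with probability $O(p_k^2)$, and all later ones have total probability $o(p_k)$. After removing these overlaps, thinning once more and discarding finitely many $k$, we obtain disjoint events $A_k,A_k'$ with $\mathsf P(A_k)=\mathsf P(A_k')\sim p_k$.

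Place $A_k$ in $I_k$ and $A_k'$ in $I_k'$, using new variables $V_k$ and $V_k'$. For $\omega\in\{0,1\}^{\mathbb N}$, obtain $T_\omega$ by interchanging $V_k$ and $V_k'$ whenever $\omega_k=1$. Each $T_\omega$ belongs to $\mathcal T$. We examine the effect of $\omega_k$ on $\mathsf P(B(T_\omega)>y_k)$.

- On $A_k\cap\{\pm Z(x_k)>\varepsilon a_k\}$, monotonicity shows that $B(t)-y_k$ has the same strict sign for all $t\in I_k\cup I_k'$. So the effect on $A_k$ is $o(p_k)$.
- Up to probability $o(p_k)$, the event $A_k'$ is independent of $(B,V_k,V_k')$. Since $Z(t)/a(t)\to0$ in probability, $B(V_k)<y_k<B(V_k')$ with probability tending to one. So the effect on $A_k'$ has size $(1+o(1))p_k$.

All coordinates after $\omega_k$ together change this probability by $o(p_k)$. Choosing $\omega_1,\omega_2,\dots$ in turn, we can therefore ensure that $|\mathsf P(B(T_\omega)>y_k)-\overline G(y_k)|\ge p_k/3$ for all large $k$. This contradicts (1.1). ∎

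### B.5 Proof of Lemma A.5

The number of epochs before $x$ is $O(x)$ in probability. By Lemma A.2 and $\zeta_0<\infty$, it is therefore enough to prove

$$\max_{n\le m}|S_n|/a(m)\to0\quad\text{in probability}. \tag{B.1}$$

If $\lim a(x)/x>0$, this follows from the strong law. So assume $a(x)=o(x)$. The function $r\log(1+u/r)$ increases in $r$. Hence Lemma A.1 shows that $\overline G$ decays faster than every power, and that for large $x$

$$\overline G(x+ua(x))\le C(1+u)^{-2}\,\overline G(x),\qquad u\ge0. \tag{B.2}$$

*Step 1: $\mathsf E\tilde Z(t)^+=o(a(t))$.* Suppose that $\mathsf P(Z(x_k)>4\varepsilon a_k)\ge\delta>0$ along a sequence $x_k\to\infty$. Take $\gamma$ as in Lemma A.4(i), and put

$$x_k'=x_k+La_k,\qquad E_k=\{x_k<T^\circ\le x_k',\ Z(x_k)>4\varepsilon a_k\}.$$

This event is observable, and (B.2) gives $\mathsf P(E_k)\ge\overline G(x_k')$ if $L$ is large. Apply the strong law from the first epoch after $x_k$, and Lemma A.2 to the two incomplete cycles. This gives $(Z(x_k')-Z(x_k))/a_k\to0$ in probability.

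Since $T^\circ$ is independent of $B$, it follows that $\mathsf P(Z(x_k')>\varepsilon a(x_k')\mid E_k)\to1$. This contradicts Lemma A.4(i). Thus $Z(x)^+/a(x)\to0$ in probability.

For an independent $T$ with law $G$ and large $x$, (1.1) gives

$$\overline G(x)\,\mathsf P(Z(x)>ua(x))\le\mathsf P(B(T)>x+ua(x))\le2\overline G(x+ua(x)).$$

By (B.2) and dominated convergence, $\mathsf EZ(x)^+=o(a(x))$.

Now choose $L$ so that $H=\{\tau_0\le L,\ B(0)\ge-L\}$ has probability at least $1/2$. This event is independent of $\tilde Z$, and on it $\tilde Z(t)\le Z(t+L)+2L$. The claim follows. By (2.2), $\mathsf E\tilde Z(t)^+$ is also locally bounded.

*Step 2: $\mathsf E[\xi_1^+(\ell_1\wedge x)]=o(a(x))$.* The event

$$H\cap\{L<T^\circ\le x+L,\ \ell_1\le x,\ \ell_1+\xi_1>x+a(x)/4\}$$

is observable. For large $x$ it implies $Z(x+L)>a(x+L)/8$. Lemma A.4(i), with a suitably small $\gamma$, yields

$$\mathsf P(\ell_1\le x,\ \ell_1+\xi_1>x+a(x)/4)=O(\overline G(x)).$$

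Let $g(t)=t+a(t)$. If $\xi_1>a(\ell_1)$ and $g(j-1)<\ell_1+\xi_1\le g(j)$, then $\ell_1\le j$. Also $g(j-1)\ge j+a(j)/4$ for large $j$. Hence

$$\mathsf E[\xi_1\ell_1;\ \xi_1>a(\ell_1)]\le C+C\sum_jj^2\overline G(j)<\infty .$$

On the complementary event, use $a(\ell_1)(\ell_1\wedge x)\le\ell_1a(x)$ and dominated convergence.

*Step 3: proof of (B.1).* For $t\in[\sigma_n,\sigma_n+\ell_{n+1}\wedge1)$ we have $\tilde Z(t)\ge S_n-1$. Using Step 1 and $a(t)\le a(x)(1+t/x)$, we get for $x\ge1$

$$\sum_n\mathsf E[S_n^+e^{-\sigma_n/x}]\le C\int_0^\infty e^{-t/x}\big(1+\mathsf E\tilde Z(t)^+\big)dt=o(xa(x)).$$

On the other hand, $\mathsf E\xi_1=0$ and Step 2 give

$$\sum_n\mathsf E[S_ne^{-\sigma_n/x}]=\frac{-\mathsf E[\xi_1(1-e^{-\ell_1/x})]}{(1-\mathsf Ee^{-\ell_1/x})^2}\ge-Cx\,\mathsf E[\xi_1^+(\ell_1\wedge x)]=-o(xa(x)).$$

Thus $\sum_n\mathsf E[|S_n|e^{-\sigma_n/x}]=o(xa(x))$. Take $x=m$. Since $\mathsf P(\sigma_m>2\mu m)\to0$, Markov's inequality gives

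$$\frac1m\sum_{n\le m}\mathsf P(|S_n|>\varepsilon a(m))\to0 .$$

Now average the inequality

$$\mathsf P(|S_m|>2\varepsilon a(m))\le\mathsf P(|S_n|>\varepsilon a(m))+\mathsf P(|S_{m-n}|>\varepsilon a(m))$$

over $n\le m$. This shows that $S_m/a(m)\to0$ in probability. As $a$ increases to infinity, $\max_{n\le m}\mathsf P(|S_n|>\varepsilon a(m))\to0$, and Ottaviani's inequality gives (B.1). ∎

## C Proofs of Main Results

For $T\in\mathcal T$, put $\nu=\infty$ if $\mathcal T=\mathcal A(G)$, and $\nu=\min\{n:\tau_n\ge T\}$ if $\mathcal T=\mathcal N(G)$. Splitting according to whether $T>x$, and using monotonicity, we obtain for $y>0$

$$\begin{aligned}\mathsf P(B(T)>x+y)&\le\overline G(x)+\mathsf P(|Z(x\wedge\tau_\nu)|\ge y),\\ \mathsf P(B(T)>x-y)&\ge\overline G(x)-\mathsf P(|Z(x\wedge\tau_\nu)|\ge y).\end{aligned} \tag{C.1}$$

We also use the truncated maximum

$$W(x,y)=\max\{|S_n|:\ n\ge0,\ \sigma_n\le x,\ |\xi_i|\le y\text{ for }1\le i\le n\}.$$

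### C.1 Proofs of Theorem 3.1(i) and Proposition 3.1

By (C.1) and flatness, it suffices to show that $\mathsf P(|Z(x\wedge\tau_\nu)|>6\varepsilon a(x))=o(\overline G(x))$ for every $\varepsilon>0$.

*Step 1: one large cycle.* Fix $\eta>0$. Let $D_x$ be the event that some term in (2.1), with $m=\nu$, exceeds $\eta a(x)$ in absolute value. With $p(s)=\mathsf P(|Z_1(s)|>\eta a(x))$,

$$\mathsf P(D_x)\le\mathsf P(|Z_0(x)|>\eta a(x))+\sum_{m\ge0}\mathsf E[p(x-\tau_m);\ \nu>m].$$

The expected number of $m<\nu$ with $\tau_m\in[j,j+1)$ is at most $Cw(j)$. For $\mathcal A(G)$ this is Lemma A.2. For $\mathcal N(G)$, restart at the first epoch $\tau_m\ge j$. The event $\{T>\tau_m\}$ is known at that epoch and has probability at most $\overline G(j)$.

By (2.2), for large $x$ and $s\in(x-j-1,x-j]$,

$$p(s)\le\int_{x-j-2}^{x-j+1}\mathsf P(|Z_1(s')|>\eta a(x)/2)\,ds' .$$

Since $w(t)\le Cw(t+3)$, the sum over $m$ is at most

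$$C\int_0^{x+1}w(x+1-s)\,\mathsf P(|Z_1(s)|>\eta a(x)/2)\,ds .$$

Hence (C1) gives $\mathsf P(D_x)=o(\overline G(x))$.

*Step 2: many small cycles.* By (C2), the products of the truncated exponentials appearing there, taken over successive cycles, form nonnegative supermartingales. The maximal inequality gives

$$\mathsf P\big(W(x,\eta a(x))>(u+1)\varepsilon a(x)\big)\le2e^{-u\Lambda(x)} .$$

Here $\varepsilon$ is arbitrary and $\liminf\Lambda>0$. Consequently, for all $\varepsilon,u>0$ there is $\eta\in(0,\varepsilon]$ such that

$$\mathsf P\big(W(x,\eta a(x))>\varepsilon a(x)\big)\le e^{-u\Lambda(x)}\quad\text{for large }x. \tag{C.2}$$

*Step 3: conclusion.* Let

$$f(x)=\mathsf P\big(|S_n|>4\varepsilon a(x)\text{ for some }n\le\nu\text{ with }\tau_n\le x\big).$$

By (2.1) and Step 1, it remains to show that $f=o(\overline G)$. For $\mathcal A(G)$, (C.2) with $u=2$ gives $f(x)\le\mathsf P(D_x)+\overline G(x)^2$.

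For $\mathcal N(G)$, choose $K>1$ with $a(x/K)\le a(x)/4$. Let $\rho$ be the first $n$ with $|S_n|>2\varepsilon a(x)$, and let

$$F=\{\rho\le\nu,\ |\xi_\rho|\le\varepsilon a(x)\}\in\mathcal F_\rho .$$

On $F$ we have $|S_{\rho-1}|>4\varepsilon a(x/K)$ and $T>\tau_{\rho-1}$. Distinguishing whether $\tau_{\rho-1}\le x/K$ gives $\mathsf P(F)\le f(x/K)+\overline G(x/K)$.

Suppose that the event defining $f(x)$ occurs and $D_x$ does not. Then $F$ occurs and $|S_\rho|\le3\varepsilon a(x)$, so the cycles after $\rho$ realize the event in (C.2). Therefore

$$f(x)\le\mathsf P(D_x)+\big[f(x/K)+\overline G(x/K)\big]e^{-u\Lambda(x)}. \tag{C.3}$$

By Lemma A.1, $\overline G(x/K)\le e^{C\Lambda(x)}\overline G(x)$ with $C$ independent of $u$. Given $\delta\in(0,1)$, take $u$ large. The locally bounded function $g=f/\overline G$ then satisfies

$$g(x)\le o(1)+\delta\big(g(x/K)+1\big).$$

So $g$ is bounded and $\limsup g\le\delta/(1-\delta)$. Letting $\delta\downarrow0$ proves Theorem 3.1(i). ∎

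*Proof of Proposition 3.1.* Use running maxima in the definitions of $D_x$ and $p$. Then $p$ is nondecreasing, so (2.2) is not needed. The three steps give, for every $\varepsilon>0$,

$$\mathsf P\Big(\sup_{t\le x\wedge\tau_\nu}|Z(t)|>\varepsilon a(x)\Big)=o(\overline G(x)).$$

Hence $\mathsf P(M(T)>x+\varepsilon a(x))\le(1+o(1))\overline G(x)$.

For the lower bound, take $\varepsilon$ small, and let $x_0=x$ and $x_{j+1}=x_j+\varepsilon a(x_j)$. If $x_j<T\le x_{j+1}$ and $B(T)\le x-\varepsilon a(x)$, then $Z(T)<-\varepsilon a(x_{j+1})/4$. This has probability $o(\overline G(x_{j+1}))$, uniformly in $j$. Regularity gives $\sum_j\overline G(x_j)\le C\overline G(x)$, so

$$\mathsf P(B(T)>x-\varepsilon a(x))\ge(1-o(1))\overline G(x).$$

Flatness and $B\le M$ complete the proof. ∎

### C.2 Proof of Theorem 3.1(ii)

Sufficiency is part (i). Assume now that (1.1) holds throughout $\mathcal T$, and use the construction of Appendix A.2. It is enough to treat small $\varepsilon$ in (C1).

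*Step 1: the first large deviation.* Let $\kappa$ be the first $n\ge0$ with $|Z(x\wedge\tau_n)|>2\varepsilon a(x)$. We claim that

$$\mathsf P(\kappa=0)+\mathsf E[w(\tau_{\kappa-1});\ 1\le\kappa<\infty]=o(\overline G(x)). \tag{C.4}$$

Consider the observable event

- $\{\kappa<\infty,\ T^\circ=0\}$ if $\mathcal T=\mathcal A(G)$;
- $\{\kappa\le\nu^\circ,\ T^\circ\le x-\varepsilon a(x)\}$ if $\mathcal T=\mathcal N(G)$.

Split it into two events $E^\pm_x$ according to the sign of $Z(x\wedge\tau_\kappa)$. Both belong to $\mathcal F_\kappa$. Restarting at $\tau_\kappa$ and using Lemma A.5, we see that $\mathsf P(\pm Z(x)>\varepsilon a(x)\mid E_x^\pm)\to1$ along any sequence on which the conditioning event has positive probability. Lemma A.4(ii) gives $\mathsf P(E_x^\pm)=o(\overline G(x))$.

This proves (C.4) for $\mathcal A(G)$. For $\mathcal N(G)$, dropping the restriction $T^\circ\le x-\varepsilon a(x)$ adds at most $\overline G(x-\varepsilon a(x))\mathsf P(\kappa<\infty)$. This is $o(\overline G(x))$ by Lemmas A.1 and A.5. Finally,

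$$\mathsf P(\kappa\le\nu^\circ)=\mathsf P(\kappa=0)+\gamma\,\mathsf E[\overline G(\tau_{\kappa-1});\ 1\le\kappa<\infty].$$

*Step 2: condition (C1).* The delay term is controlled by $\mathsf P(\kappa=0)$. Call a cycle $n\ge1$ *large* if $|Z_n(x-\tau_{n-1})|>4\varepsilon a(x)$. The first large cycle has index at least $\kappa$. By Lemma A.5, for large $x$ each large cycle is followed by another with conditional probability at most $1/2$. Since $w$ is nonincreasing, (C.4) gives

$$\mathsf E\sum_{n\ge1}w(\tau_{n-1})\mathbf 1(\text{cycle }n\text{ is large})=o(\overline G(x)).$$

Apply this at each $x'\in[x,x+L]$, with $L$ from Lemma A.2, and integrate over $x'$. With $p(s)=\mathsf P(|Z_1(s)|>8\varepsilon a(x))$, we obtain

$$\int_0^xp(s)\sum_{m\ge0}\mathsf E[w(\tau_m);\ x-s\le\tau_m\le x-s+L]\,ds=o(\overline G(x)).$$

The inner sum is at least $w(x-s+L)/2\ge cw(x-s)$. This proves (C1).

*Step 3: condition (C2).* Given any $\varepsilon>0$, put $\eta=\varepsilon/4$, $y=\eta a(x)$ and $\pi=\mathsf P(W(2x,\infty)>y)$.

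For large $x$, the event $\{\tau_0\le x,\ |\xi_0|\le y/2\}$ has probability at least $1/2$. It is independent of $W(2x,\infty)$. If it occurs and $W(2x,\infty)>y$, then for any $K\ge3$ some $\tau_n\le3x$ satisfies $|Z(\tau_n)|>\eta a(Kx)/(2K)$. Thus (C.4), applied at $Kx$, gives

$$w(3x)\,\pi=o(\overline G(Kx)).$$

For $K$ large, $\overline G(Kx)/w(3x)\le Ce^{-\Lambda(x)}$. This is immediate for $\mathcal A(G)$, and follows from Lemma A.1 for $\mathcal N(G)$. Hence $\pi=o(e^{-\Lambda(x)})$.

Restart the walk $S_n$ each time it has moved more than $y$ from its last starting point. While all increments are at most $y$ in absolute value, each such move has size at most $2y$. Therefore $\mathsf P(W(2x,y)>2ky)\le\pi^k$ for $k\ge1$. Put $s=\Lambda(x)/(\varepsilon a(x))$, so that $2sy=\Lambda(x)/2$. Then

$$\mathsf Ee^{sW(2x,y)}\le\sum_{k\ge0}e^{(k+1)\Lambda(x)/2}\pi^k=(1+o(1))e^{\Lambda(x)/2}. \tag{C.5}$$

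Suppose that the inequality in (C2) fails for one of the signs at some large $x$. Since $\ell_1>0$, there is $h>\Lambda(x)/x$ with

$$\mathsf E[e^{\pm s\xi_1-h\ell_1};\ \ell_1\le x,\ |\xi_1|\le y]=1 .$$

Use this density to tilt the law of each cycle. The index $N=\min\{n:\sigma_n>x\}$ is finite under the tilted law. Changing back to the original law and using (C.5), we get

$$1=\mathsf E\big[e^{\pm sS_N-h\sigma_N};\ \ell_i\le x,\ |\xi_i|\le y\text{ for }i\le N\big]\le e^{-\Lambda(x)}\,\mathsf Ee^{sW(2x,y)}\le(1+o(1))e^{-\Lambda(x)/2}.$$

This is impossible for large $x$, because $\liminf\Lambda>0$. ∎

### C.3 Proofs of the corollaries

*Corollary 3.1.* We show that (C1) implies (C2). Take $\eta=\varepsilon/2$, $V=\pm\xi_1/\varepsilon-\ell_1$ and $h=\Lambda(x)/x$. Lemma A.1 gives $Q(x)=O(\log x)$, so $h\to0$. On the truncation event, $hV\le\Lambda(x)/2$. The expectation in (C2) is thus at most

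$$\mathsf Ee^{\min(hV,1)}+\mathbf 1(\Lambda(x)>2)\,e^{\Lambda(x)/2}\,\mathsf P(V>1/h).$$

By dominated convergence, the first term is $1-(\mu+o(1))h$. For $\mathcal N(G)$ we have $\Lambda=1$, so the second term vanishes.

For $\mathcal A(G)$, apply (C1) at $2x$ and restrict the integral to $[x,2x]$. This gives $\mathsf P(\ell_1\le x,|\xi_1|>\varepsilon x/2)\le\overline G(x)/x$ for large $x$. Hence, for large $y$,

$$\mathsf P(V>y)\le\sum_{j\ge0}\mathsf P(\ell_1\le2^jy,\ |\xi_1|>\varepsilon2^{j-1}y)\le2\overline G(y)/y .$$

By Lemma A.1, $\overline G(x/Q(x))\le CQ(x)^Ce^{-Q(x)}$. The second term is therefore $o(h)$, and (C2) follows.

The first two assertions now follow from Theorem 3.1. For the last, note that $\int_0^xw\le\varepsilon^{-1}\int_0^{\varepsilon x}w$ and $\overline G(\varepsilon x)=O(\overline G(x))$ for $0<\varepsilon\le1$. ∎

*Corollary 3.2.* Let $G$ be the law of $T$. By [12, Lemmas A.1 and A.2], $Q(x)=o(x^\theta)$ and $\overline G(x+kx^{1-\theta})\sim\overline G(x)$ for every fixed $k$. The latter relation persists for some function $k(x)\ge1$ tending to infinity. Put

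$$a(x)=x^{1-\theta}\inf_{y>0}k(y)\max\{1,(x/y)^\theta\}.$$

Then $a$ is a scale, $a(x)\le k(x)x^{1-\theta}$ and $a(x)/x^{1-\theta}\to\infty$. In particular, $G$ is $a$-flat.

With $\alpha=\theta/(1-\theta)$, we have $Q(x)+\log x=o(a(x)^\alpha)$. Since $\theta\le1/3$, we also have $xQ(x)=o(a(x)^2)$ and $\sqrt x=o(a(x))$. So Lemma A.3 gives (C2) for $\mathcal A(G)$. The left side of (C1) is at most $Cx\exp\{-\lambda(\varepsilon a(x)/2)^\alpha\}=o(\overline G(x))$. Theorem 3.1(i) applies. ∎

*Corollary 3.3.* Take $a(x)=x^{1-\beta}$, so that $\Lambda(x)=x^\beta$ for both classes. We have $Z_0=0$ and $|Z_1(s)|\le X+1$, with $Z_1(s)=X-1$ for $s\ge1$. Hence (C1) implies $\mathsf P(X>\varepsilon x^{1-\beta})=O(e^{-x^\beta})$ for all $\varepsilon>0$, which is the stated moment condition. Conversely, that condition implies (C1).

Assume it holds. If $\beta<1/3$, Lemma A.3 gives (C2). If $\beta\ge1/3$, put $h=x^{\beta-1}$ and $s=x^{2\beta-1}/\varepsilon$, so that $s^2\ge h/\varepsilon^2$ for $x\ge1$. For any $\eta>0$, the average of the two expectations in (C2) is

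$$e^{-h}\,\mathsf E[\cosh(s\xi_1);|\xi_1|\le\eta a(x)]\ge e^{-h}\big(1-o(h)+s^2(\operatorname{Var}X+o(1))/2\big).$$

This exceeds $1$ for large $x$ if $\varepsilon^2<\operatorname{Var}X/4$. Theorem 3.1(ii) gives the result. ∎

### C.4 Proof of Theorem 3.2

Put $d=d(x)=x^{(1+\beta)/2}$ and $\alpha=2\beta/(1+\beta)$, so that $Q=Q(x)=d^\alpha$. For fixed $u$,

$$Q(x+ud)-Q(x)\sim u\beta x^{(3\beta-1)/2}. \tag{C.6}$$

Call an event *negligible* if its probability is $O(e^{-KQ})$ for every $K$. By the moment assumption, the event $\{\max_{i\le Cx}\zeta_i>\varepsilon d\}$ is negligible for every $\varepsilon>0$.

We need a standard moderate deviation bound (cf. [5]). Let $s=Q/d$. Then $s^2x=Q$, and $s|\xi_1|\le|\xi_1|^\alpha$ on $\{|\xi_1|\le d\}$. By dominated convergence, for fixed $\lambda\ne0$,

$$\mathsf E[e^{\lambda s\xi_1};|\xi_1|\le d]=1+(1+o(1))\lambda^2s^2\mathsf E[\xi_1^2]/2 .$$

The maximal inequality, optimized over $\lambda$, gives for fixed $t>0$, $z\ge0$ and $n\sim tx/\mu$

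$$\mathsf P\Big(\max_{k\le n}|S_k|\ge zd\Big)\le\exp\Big\{-\Big(\frac{z^2}{2v^2t}+o(1)\Big)Q\Big\}. \tag{C.7}$$

*Step 1: upper bound.* We show that for each $u>\sqrt2\,v\,c_{\mathcal T}$ there is $\delta>0$ with

$$\mathsf P(|Z(x\wedge\tau_\nu)|\ge ud)\le\overline G(x)^{1+\delta}\quad\text{for large }x. \tag{C.8}$$

Together with (C.1) and (C.6), this gives $\limsup|R_T|\le\sqrt2\beta vc_{\mathcal T}$.

Fix $\varepsilon>0$ and an integer $m\ge1$, and let $n=\lceil(1+\varepsilon)x/(m\mu)\rceil$. Lower deviations of sums of nonnegative variables are exponentially rare. So, outside a negligible event, $\sigma_{jn}\ge jx/m$ for all $j\le m$, and

$$|Z(x\wedge\tau_\nu)|\le2\varepsilon d+\sum_{j=1}^mY_j,\qquad Y_j=\mathbf 1(\nu>(j-1)n)\max_{k\le n}|S_{(j-1)n+k}-S_{(j-1)n}| .$$

For $\mathcal A(G)$, (C.8) follows from (C.7) with $m=1$ and small $\varepsilon$. The same argument shows that for each $\varepsilon'>0$ there is $\delta>0$ with

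$$\mathsf P\Big(\sup_{t\le x}|\tilde Z(t)|>\varepsilon'd\Big)\le\overline G(x)^\delta\quad\text{for large }x. \tag{C.9}$$

Now let $\mathcal T=\mathcal N(G)$. Round $\min(Y_j/d,u)$ down to a multiple of $\varepsilon/m$. This covers the event $\{\sum_jY_j\ge(u-2\varepsilon)d\}$ by finitely many events $\{Y_j\ge z_jd\text{ for all }j\}$, with $z_j\ge0$ and $\sum_jz_j\ge u-3\varepsilon$. Put

$$r_j=\frac{mz_j^2}{2v^2(1+\varepsilon)},\qquad q_j=\Big(\frac jm\Big)^\beta-\Big(\frac{j-1}m\Big)^\beta .$$

We claim that, for $m$ large and $\varepsilon$ small, some $i\in\{0,\dots,m-1\}$ satisfies

$$\sum_{j>i}r_j>1-(i/m)^\beta+\varepsilon. \tag{C.10}$$

Suppose not, so that $\sum_{j>i}r_j\le\varepsilon+\sum_{j>i}q_j$ for all $i$. The numbers $q_j^{-1/2}$ increase with $j$, so summation by parts gives

$$\sum_j\sqrt{r_j}\le\frac12\sum_j\Big(\sqrt{q_j}+\frac{r_j}{\sqrt{q_j}}\Big)\le\sum_j\sqrt{q_j}+\frac{\varepsilon}{2\sqrt{q_m}} .$$

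We have $mq_m\ge\beta$, and as $m\to\infty$,

$$m^{-1/2}\sum_j\sqrt{q_j}\to\int_0^1\sqrt{\beta t^{\beta-1}}\,dt=\frac{2\sqrt\beta}{1+\beta}.$$

Thus $\sum_jz_j<u-3\varepsilon$ for suitable $m$ and $\varepsilon$, a contradiction.

For $i$ as in (C.10), some $z_j$ with $j>i$ is positive. The covering event therefore forces $\nu>in$. The event $\{\nu>in\}$ belongs to $\mathcal F_{in}$, and its probability is at most $\overline G(ix/m)$ plus a negligible term. By independence of the later cycles and (C.7), the covering event has probability at most

$$\exp\Big\{-\Big((i/m)^\beta+\sum_{j>i}r_j+o(1)\Big)Q\Big\}\le e^{-(1+\varepsilon+o(1))Q}.$$

This proves (C.8).

*Step 2: nearly extremal times.* Fix a sign and $\varepsilon\in(0,1)$. Take $z$ so large that $q=(1+\varepsilon)z^2/2$ satisfies $e^q\ge4$ and $e^{-q}<\overline\Phi(z)$, where $\overline\Phi$ is the standard normal tail. Put $t_j=(jq)^{1/\beta}$, so that $\overline G(t_j)=e^{-jq}$.

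A *block of duration $t$* is a run of $\lfloor(1-\varepsilon)t/\mu\rfloor$ consecutive cycles. Call it *good* if its total length is at most $t$ and the sum of $\pm\xi_n$ over it is at least $zv\sqrt{(1-\varepsilon)t}$. By the central limit theorem and the law of large numbers, the probability of being good tends to $\overline\Phi(z)>e^{-q}$ as $t\to\infty$.

We construct $T\in\mathcal T$, integers $N_j$ and events $E_j$ with the following properties for all large $j$:

- $\{t_j<T\le t_{j+1}\}\subset E_j$ and $\mathsf P(E_j)\le2e^{-jq}$;
- $E_j$ is independent of the cycles after $N_j$;
- on $E_j$, we have $\tau_{N_j}\le t_j$ and $\pm S_{N_j}\ge(u_\varepsilon-o(1))d(t_j)$, where $u_\varepsilon=vc_{\mathcal T}\sqrt{2(1-\varepsilon)/(1+\varepsilon)}$.

For $\mathcal A(G)$, require that $\tau_0\le t_j/j$ and that the first $j-1$ blocks of duration $t_j/j$ are good. Let $N_j$ be the last cycle of these blocks. For large $j$, this event has probability at least $e^{-(j-1)q}/2\ge2e^{-jq}$. Thin it to an event $E_j$ of probability $2e^{-jq}$. The third property follows from $d(t_j)^2=jqt_j$.

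The disjoint events $E_j\setminus\bigcup_{i>j}E_i$ have probability at least $e^{-jq}$. For all large $j$, thin the $j$th one to probability $G((t_j,t_{j+1}])$ and draw $T$ on it from $G(\cdot\mid(t_j,t_{j+1}])$. On the remaining event, draw $T$ from the remaining part of $G$.

For $\mathcal N(G)$, fix a large $j_0$. For $i\ge j_0$, take successive blocks of durations $t_{i-1}-t_{i-2}$, and let $N_i$ be the last cycle of block $i$. Let $H_i$ be the event that block $i$ is good, with the extra requirement $\tau_0\le t_{j_0-2}$ when $i=j_0$, thinned to probability $e^{-q}$. For $i<j_0$, let $N_i=0$ and let $H_i$ be an independent coin event of probability $e^{-q}$.

Put $E_j=H_1\cap\dots\cap H_j$, with $E_0$ the whole space. On $E_j\setminus E_{j+1}$, let $T$ be a new independent variable $V_j$ with law $G(\cdot\mid(t_j,t_{j+1}])$. Then $T$ has law $G$. We include all auxiliary variables in $\mathcal F_0$.

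On $E_i$, for $i\ge j_0$, we have $\tau_{N_i}\le t_{i-1}$. So for $i\le j+1$, the event $E_i\cap\{V_j\le\tau_n\}$ is empty if $n<N_i$, and belongs to $\mathcal F_n$ otherwise. Hence $\{T\le\tau_n\}\in\mathcal F_n$, and $T$ is non-anticipating. The third property follows from

$$\sum_{i\le j}\sqrt{t_i-t_{i-1}}\sim\frac{2\sqrt\beta}{1+\beta}\,q^{-1/2}d(t_j).$$

*Step 3: lower bounds.* Fix $0<u<u_\varepsilon$. Suppose that $t_j<T\le t_{j+1}$ and $\pm Z(T)\le ud(T)$. Then, for some fixed $\varepsilon'>0$, either $|\xi_0|>\varepsilon'd(t_j)$, or the process restarted at $\tau_{N_j}$ deviates by more than $\varepsilon'd(t_{j+1})$ within time $t_{j+1}$.

The first event is negligible. The second is independent of $E_j$ and is bounded by (C.9). Summing over $j$, we obtain, for some $\delta>0$,

$$\mathsf P(T>x,\ \pm Z(T)\le ud(T))\le C\,\overline G(x)^{1+\delta}. \tag{C.11}$$

For the plus sign, this gives $\mathsf P(B(T)>x+ud)\ge\overline G(x)-C\overline G(x)^{1+\delta}$. By (C.6), $\liminf R_T\ge u\beta$.

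For the minus sign, let $x'=x-Ld$ with $L>u+\sqrt2v$. Since $t-ud(t)$ is eventually increasing,

$$\mathsf P(B(T)>x-ud)\le\overline G(x)+\mathsf P(Z(x')>(L-u)d)+\mathsf P(T>x',\ -Z(T)\le ud(T)).$$

Apply (C.8) for $\mathcal A(G)$ and (C.11) at $x'$, and note that $Q(x')\sim Q(x)$. The last two terms are then $O(\overline G(x)^{1+\delta'})$ for some $\delta'>0$. By (C.6), $\liminf(-R_T)\ge u\beta$.

Letting $u\uparrow u_\varepsilon$ and then $\varepsilon\downarrow0$ completes the proof. ∎
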